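# Stochastic Online Learning with Feedback Graphs: Finite-Time Optimality for Almost Every Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marinov, Mohri and Zimmert showed that the asymptotic regret constant $c^*$ of a feedback graph cannot always be attained in finite time, and argued that finite-time optimality has no canonical definition. We show that a canonical optimum exists once a small fraction of the placements of the means on the graph is discarded. We define an explicit quantity $q^*$. For every undirected graph and every list of means, on most placements, no algorithm beats $q^*$ by more than a polylogarithmic factor, even if it knows the list. An efficient algorithm attains $q^*$ when given one number, either a regret budget or the optimal mean. Given nothing, it attains $c^*+1/\Delta_{\min}$ on most placements, and we prove that exceptions are then unavoidable. The placement may be correlated with the graph. We also determine the optimal regret for the worst placement, where the finite-time and asymptotic complexities coincide up to logarithmic factors.

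## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), the $K$ arms are the vertices of a graph, and playing an arm reveals the rewards of its neighbors. A stochastic instance consists of a list of mean rewards and a *labeling*, which assigns these means to the vertices. For bandits and for full information, all labelings are equivalent. On other graphs the labeling sets the price of information, because an arm with a nearly optimal neighbor is cheap to observe.

One line of work bounds the regret through clique covers or independent sets (Caron et al., 2012; Cohen et al., 2016; Lykouris et al., 2020; Rouyer et al., 2022). Another identifies the optimal asymptotic regret, of order $c^*\log T$, where $c^*$ is the value of a covering program (Buccapatnam et al., 2014; Wu et al., 2015; Atsidakou et al., 2022). Kocák and Carpentier (2023) determine the minimax regret of each graph, maximized over all rewards. Wagenmaker and Foster (2023) bound the cost of learning the asymptotically optimal allocation in general decision problems.

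Our starting point is the work of Marinov, Mohri and Zimmert (2022). They construct a graph on which every algorithm exceeds $c^*\log T+1/\Delta_{\min}$ by a factor $\tilde\Omega(K^{1/8})$ on some instance. They argue that finite-time optimality requires a choice among incomparable guarantees. They choose a local minimax quantity $d^*$, whose lower bound holds on an instance with perturbed means. This leaves open whether any algorithm is optimal for the means it actually faces.

Statistics has two classical remedies when no procedure is uniformly best. One is local minimaxity. The other is Le Cam's (1953) theorem that an efficient estimator can be beaten only on a null set. We prove a finite-time result of the second kind, with exceptional sets measured over labelings. Averaging or maximizing over permutations is a standard way to define instance optimality for bandits (Chen et al., 2017; Simchowitz et al., 2017; Lattimore, 2018) and for algorithms more generally (Afshani et al., 2017). We know of no earlier result of this type for general feedback graphs.

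Our results hold up to polylogarithmic factors.

1. On most labelings, an explicit quantity $q^*$ lower bounds the regret of any given algorithm (Theorem 6.1). No consistency assumption is needed.
2. An efficient algorithm attains $q^*$ on most labelings, given a budget or the optimal mean. With no side information, it attains both $c^*+1/\Delta_{\min}$ and a high quantile of $q^*$ (Theorem 5.3).
3. Without side information, the exceptional labelings cannot be removed (Theorem 6.3).
4. For the worst labeling of a given list, the optimal regret equals the largest value of $c^*+1/\Delta_{\min}$ (Theorem 7.2).

## 2 Learning scenario

The learner knows an undirected graph on $V=[K]$, $K\ge2$, with all self-loops. Playing $j$ reveals the rewards of its neighborhood $N_j$. Rewards are independent Gaussians with unit variance and means $\mu\in[0,1]^K$. We assume a unique optimal arm $i^*$, with mean $\mu^*$. Let $\Delta_i=\mu^*-\mu_i$, and let $\Delta_{\min}$ be the smallest positive gap.

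The regret of an algorithm $A$ is the random variable $\mathrm{Reg}_A(T)=\sum_{t\le T}\Delta_{i_t}$. We write $\mathrm{Reg}_A$ for its limit as $T\to\infty$, so a bound on $\mathrm{Reg}_A$ holds at all horizons. With $x(N)=\sum_{j\in N}x_j$, the asymptotic constant is
$$c^*=\min\{\langle x,\Delta\rangle: x\ge0,\ x(N_i)\ge\Delta_i^{-2}\text{ for all }i\ne i^*\}.$$

**Labelings.** Fix a list $\nu_1>\nu_2\ge\dots\ge\nu_K$. A labeling is a bijection $\sigma$ from ranks to vertices, and it defines the instance $\mu_{\sigma(r)}=\nu_r$. A random labeling is *$\beta$-smooth* if exchanging the ranks of two vertices changes its probability by a factor of at most $\beta$.

The uniform labeling has $\beta=1$, which covers every exchangeable prior after conditioning on $\nu$. One may also tilt an exchangeable prior by $e^{H(\mu)}$, where changing one coordinate changes $H$ by at most $\frac12\ln\beta$. Thus well-connected arms may tend to be better, or neighbors to be similar. Such laws can be nearly singular with respect to the uniform one.

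Unless the instance is said to be fixed, probabilities refer to a $\beta$-smooth labeling, the rewards, and the learner's randomization.

**Notation.** Let $\theta_s=2^{-s}$, $L=\lfloor\log_2(1/\Delta_{\min})\rfloor$, and
$$\Gamma_s=\{i:\Delta_i\le\theta_s\},\qquad a^s_j=\max\{1,\Delta_j/\theta_s\}.$$
A set $W\subseteq\Gamma_s$ is *$d$-sparse* if $|N_j\cap W|\le d\,a_j^s$ for all $j$. We omit $s$ when it is clear.

Let $\Lambda=\ln(2K/(\delta\Delta_{\min}))$, where $\delta$ is the confidence parameter, or $\delta=1$ if there is none. The letters $C,c$ denote positive universal constants. We write $f\lesssim g$ for $f\le C(\beta\Lambda)^Cg$, taking $\beta=1$ in statements about fixed instances.

## 3 Dependence of previous bounds on the labeling

Up to a constant factor, the quantity of Marinov et al. is
$$d^*=\max_{0\le s\le L}D_s,\qquad D_s=\theta_s^{-1}\min\{\langle x,a^s\rangle:x\ge0,\ x(N_i)\ge1\text{ for all }i\in\Gamma_s\}.$$
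Their Theorem 5.2 bounds the expected regret by $O(c^*\log T+d^*\log^2(1/\Delta_{\min})+\gamma(G) K\log K)$, where $\gamma(G)$ is the domination number.

**Cheap observers.** Take a clique of $m$ vertices and attach a leaf to each. Let $m$ arms have gap $1$, and let the other suboptimal arms have gap $m^{-1/2}$. If the good arms fill the clique, then $c^*=O(\sqrt m)$ and $D_0=m$. The difference arises because $D_0$ overcharges for the good arms.

Under a uniform labeling, about half of the good arms land on leaves, and $c^*$ becomes of order $m^{3/2}$. Our proofs generalize this observation. If there are enough cheap arms to observe a hard region, then many of them also land inside it, where they are expensive to rule out.

**Small hard regions.** Take a clique together with $\sqrt K$ isolated vertices, with all positive gaps equal to $1$. Both $c^*$ and $d^*$ are of order $\sqrt K$. Yet on most labelings the optimal arm lies in the clique and can be found with logarithmic regret. So neither quantity lower bounds the regret of all algorithms on most labelings.

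## 4 Instance-dependent finite-time bounds

At scale $s$, run weighted greedy set cover on $\Gamma_s$. Repeatedly choose the arm $j$ that minimizes the *price* $a_j^s/|N_j\cap U|$, where $U$ is the uncovered part of $\Gamma_s$, breaking ties by vertex index. Let $u_s(i)$ be the total weight chosen up to and including the step that covers $i$.

**Definition 4.1.** $q_s=u_s(i^*)/\theta_s$ and $q^*=\max_{0\le s\le L}q_s$.

Thus $d^*$ pays for a whole cover, while $q^*$ stops at the optimal arm. This is the cover time studied in min-sum set cover (Feige et al., 2004). Self-loops keep all prices at most $1$, so both $q^*$ and $d^*$ lie in $[1/(2\Delta_{\min}),K/\Delta_{\min}]$.

Our main result compares the algorithms of Section 5 with an arbitrary competitor. These algorithms know neither $\nu$ nor the law of the labeling.

**Theorem 4.2.** *Fix any graph, any list $\nu$, any $\beta$-smooth labeling, $\delta\in(0,1)$ and $T\ge K/\Delta_{\min}^2$. Let $B$ be any algorithm, which may know $\nu$, $T$ and the law of the labeling.*

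*(a) There is an efficient algorithm $A$, with inputs $G,\delta,\mu^*$, such that with probability at least $1-3\delta$,*
$$\mathrm{Reg}_A\lesssim\delta^{-1}q^*\lesssim\delta^{-3}\big(\mathrm{Reg}_B(T)+1/\Delta_{\min}\big).$$

*(b) There is an efficient algorithm $A'$, with inputs $G,\delta$, such that with probability at least $1-\beta\delta$,*
$$\mathrm{Reg}_{A'}\lesssim\delta^{-1}(c^*+1/\Delta_{\min}).$$
*If $\mathbb P(\mathrm{Reg}_B(T)>R)\le\delta^2/(C\Lambda^5)$, then also $\mathrm{Reg}_{A'}\lesssim\delta^{-4}(R+1/\Delta_{\min})$ with probability at least $1-\beta\delta$.*

In (a), both algorithms face the same labeled instance. Taking $\delta=1/\log K$ and $\beta=O(1)$ gives a polylogarithmic competitive ratio outside a set of vanishing probability.

Part (a) needs some side information. Take a clique on half of the vertices, leave the rest isolated, and label them uniformly with $\nu=(\frac12,0,\dots,0)$. On half of the labelings, $q^*=2$. An algorithm that matches this on most of them plays only $o(K)$ isolated vertices there. If a random arm is raised to mean $1$, that algorithm misses it with constant probability. So the learner must decide how much to spend on searching. Theorem 5.3(a) shows that this single number is the only choice left.

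## 5 Algorithm and regret upper bounds

### 5.1 Algorithm

We use phased elimination (Even-Dar et al., 2006) with the clipped costs of Marinov et al. The new step is to *set aside* active arms that are too expensive to observe. The gaps of those arms are then unknown, although they may later be useful as observers. We learn the relevant gaps by playing a few unobserved active arms, as in the sampling routine of Cohen et al. (2016). This step uses the symmetry of the edges.

**Algorithm 1: Sweep$(b,\delta)$.** Set $S_0=V$. In phase $s=0,1,\dots$, let
$$m=\lceil b\theta_s\rceil,\qquad n_s=\lceil512\cdot4^s\ln(4K(s+1)^2/\delta)\rceil.$$
To *query* an arm is to play it $n_s$ times. Let $\hat\mu_i$ be the average reward of $i$ in the first query of the phase that observes it. The variable $W$ holds the arms of $S_s$ not yet observed in the phase. For an observed arm $j$, let $\hat a_j=1$ if $j\in S_s$, and $\hat a_j=\max\{1,(\rho_s-\hat\mu_j)/\theta_s\}$ otherwise. Ties are broken by vertex index.

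1. Query the first arm of $S_s$.
2. While $W\neq\emptyset$:
   - (a) Set $w=|W|$, and mark $j$ as *heavy* if $|N_j\cap W|\ge w/m$.
   - (b) Greedily choose $P\subseteq W$ meeting $N_j$ for every heavy $j$. Query the arms of $P$.
   - (c) While some heavy $j$ has $|N_j\cap W|\ge\hat a_jw/m$, query it.
   - (d) If $|W|>w/2$, leave the loop.
3. Set aside $W_s=W$. Let $\rho_{s+1}=\max_{i\in S_s\setminus W_s}\hat\mu_i$ and
$$S_{s+1}=\{i\in S_s\setminus W_s:\hat\mu_i\ge\rho_{s+1}-\theta_s/4\}.$$
The other arms of $S_s\setminus W_s$ are *eliminated*.

Apart from recording rewards, each phase takes time polynomial in $K$.

When no budget is given, we run Sweep$(2^r,\delta_r)$ for $r=1,2,\dots$ on fresh data, with $\delta_r=\delta/(8r^2)$. Run $r$ is abandoned after phase $s$ according to one of three rules.

- **Known-value rule:** abandon if $\rho_{s+1}<\mu^*-\theta_s/16$.
- **Tolerant rule:** abandon if $|W_s|>\lambda_{r,s}|S_s|$, where $\lambda_{r,s}=\delta_r/(16(s+1)^2\log_22K)$.
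- **Strict rule:** abandon if $W_s\ne\emptyset$.

Knowledge of $\mu^*$ was used in ordinary bandits by Bubeck et al. (2013).

### 5.2 Regret bound

We may draw the estimates of a run in advance, as independent variables $X_{k,s}\sim\mathcal N(\nu_k,1/n_s)$ attached to ranks and independent of $\sigma$. The run is *accurate* if $|X_{k,s}-\nu_k|\le\theta_s/16$ for all $k,s$. By a union bound, this has probability at least $1-\delta$. Phase $s$ of an accurate run is *calibrated* if $\rho_{l+1}\ge\mu^*-\theta_l/16$ for all $l<s$. This holds whenever $i^*\in S_s$.

**Lemma 5.1.** *In a calibrated phase $s$:*

1. *$S_s\subseteq\Gamma_s$, and every previously eliminated arm has gap above $\theta_s/4$.*
2. *The regret is $O(\Lambda^3(b+1/\Delta_{\min}))$ if $s\le L$. If $s>L$, it is zero and $W_s=\emptyset$.*
3. *If $W_s\neq\emptyset$, then $W_s$ is $(4|W_s|/m)$-sparse and $b\le4d^*$.*

The algorithm treats all active arms alike, so it cannot single out the optimal arm to set aside. Let $\mathcal F_s$ be generated by $X$, the set $S_s$, and the ranks of the vertices outside $S_s$.

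**Lemma 5.2.** *For fixed $X$, permuting the ranks within $S_s$ changes none of $S_l,W_l,\rho_l$ for $l\le s$. Hence these are $\mathcal F_s$-measurable. Given $\mathcal F_s$, an active rank occupies the vertices of $S_s$ with probabilities within a factor $\beta$ of each other.*

**Theorem 5.3.** *Let $x\ge1$.*

*(a) For Sweep$(b,\delta)$, except with probability $\delta+4\beta/x$, the inequality $q^*\le b/x$ implies $\mathrm{Reg}\lesssim b$.*

*(b) The known-value rule gives $\mathrm{Reg}\lesssim xq^*$, except with probability $\delta+C\beta\Lambda/x$.*

*(c) Let $Q$ satisfy $\mathbb P(q^*>Q)\le\delta':=\delta^2/(C\Lambda^5)$. Except with probability $\beta\delta$, the tolerant rule gives*
$$\mathrm{Reg}\lesssim\min\{Q,\ (c^*+1/\Delta_{\min})/\delta\}.$$

*(d) On every fixed instance, the known-value rule and the strict rule each give $\mathrm{Reg}\lesssim d^*$, except with probability $\delta$.*

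None of these bounds has an additive term polynomial in $K$. The proofs are in Appendix B.

## 6 Regret lower bounds

**Lower bound with $q^*$.**

**Theorem 6.1.** *For every algorithm, which may know $\nu$ and the law of the labeling, and all $T,x\ge1$,*
$$\mathbb P\left(\mathrm{Reg}(T)+\frac1{\Delta_{\min}}\le\frac{\min\{q^*,T\Delta_{\min}\}}x\right)\le\frac{C\beta^2\Lambda^4}{\sqrt x}.$$

The difficulty is that $q^*$ uses clipped costs, while the competitor may observe arms through neighbors whose gaps are far below $\theta_s$. We find a set around the optimal arm on which this does not help.

For $s\le L$ and $\kappa\ge1$, call $Z\subseteq\Gamma_s$ *$\kappa$-shielded* if it is independent, contains $i^*$, and satisfies
$$|N_j\cap Z|\max_{v\in Z}\Delta_v\le\kappa\Delta_j\qquad\text{for all }j\notin Z.$$
This property survives any permutation of the means within $Z$.

**Lemma 6.2.** *Let $Z$ be $\kappa$-shielded. Fix the means outside $Z$ and arrange those inside by a $\beta$-smooth permutation. For any algorithm, $R\ge1/\Delta_{\min}$ and $T\ge2R/\Delta_{\min}$,*
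$$\mathbb P(\mathrm{Reg}(T)\le R)\le384\,\beta\kappa\theta_sR\ln K/|Z|.$$

If $q_s$ is large, then $i^*$ lies in a sparse set. Random subsets of sparse sets are nearly independent and have few common neighbors, as in the minimax lower bounds of Alon et al. (2015) and Chen et al. (2021). Here the labeling does the sampling, and the sample consists of the *best* ranks. No observer outside the sample is therefore cheaper than the arms in it, which makes the set shielded.

**The exceptional set is necessary.**

**Theorem 6.3.** *For all large $n$, there is a graph with $K=n^{14+o(1)}$ vertices with the following property. Under uniform labelings, for every $T$ and every algorithm given only the graph and $T$, one of these holds:*

1. *For some $\nu$ with $\Delta_{\min}\ge1/2$, we have $\mathbb P(\mathrm{Reg}(T)\ge T/2)\ge n^{-7-o(1)}$.*
2. *For some $\nu$ with $\Delta_{\min}\ge n^{-3}$, we have $\mathbb P\big(\mathrm{Reg}(T)\ge\frac{cn}{\ln n}(c^*+1/\Delta_{\min})\big)\ge1/4$.*

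*If $T\ge K^2$, then some $\nu$ with $\Delta_{\min}\ge n^{-3}$ has $\mathbb E\,\mathrm{Reg}(T)\ge K^{1/14-o(1)}(\mathbb Ec^*+1/\Delta_{\min})$.*

So the factor $1/\delta$ in Theorem 5.3(c) cannot be replaced by $\delta^{-a}$ for any $a<1/7$. Moreover, an algorithm that is reliable on every instance pays a polynomial factor over $c^*+1/\Delta_{\min}$ on a constant fraction of the labelings of some list. The proofs are in Appendix C.

## 7 Characterizing the average and the worst labeling

When $\mu^*$ is known, the separation in expectation in Theorem 6.3 disappears.

**Proposition 7.1.** *The known-value rule with $\delta=1/T$ satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\lesssim\mathbb Eq^*\lesssim\mathbb Ec^*+1/\Delta_{\min}.$$

For full information, Marinov et al. define the optimal finite-time regret through the worst permutation of the arms. The same definition works for every graph. Let
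$$\bar c=\max_\sigma c^*+1/\Delta_{\min},\qquad\bar d=\max_\sigma d^*.$$

**Theorem 7.2.** *For every graph and list $\nu$,*
$$\bar c/(4L+6)\le\bar d\le48\,\bar c\log_2K.$$
*For $T\ge2K/\Delta_{\min}^2$, every algorithm, even one that knows $\nu$, has expected regret at least $c\bar d/\ln^2K$ on some labeling. The strict rule with $\delta=1/T$ has expected regret $\lesssim\bar c$ on every labeling.*

Thus one algorithm, with no side information and no exceptional set, is optimal in this sense for all lists at once. The $d^*$ term of Marinov et al. can also be certified by rearranging the means, without perturbing any of them. The proofs are in Appendix D.

## 8 Conclusion

On most labelings, the optimal finite-time regret is the explicit quantity $q^*$. On the worst labeling, it is the largest value of $c^*+1/\Delta_{\min}$.

Several questions remain. We have not optimized the logarithmic factors or the powers of $\delta$. Our bounds match only at horizons long enough to identify a unique optimal arm, and the algorithm needs undirected edges. Finally, we have not determined the typical optimum among algorithms that lack $\mu^*$ and must be reliable on every instance. Theorem 6.3 shows that it can be polynomially larger than $c^*+1/\Delta_{\min}$.

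## Appendix A. Sparse sets

We use smoothness as follows. Suppose an event forces $\sigma(r)\in S$ and is preserved by exchanging the ranks of any two vertices of $S$. Given that event, the probabilities of $\sigma(r)=v$, for $v\in S$, are within a factor $\beta$ of each other.

We also use Chernoff bounds for a sum $Y$ of $k$ successively revealed indicators. If each has conditional probability at most $p$, then $\mathbb P(Y\ge t)\le2^{-t}$ for $t\ge6kp$. If each has conditional probability at least $p$, then $\mathbb P(Y\le kp/2)\le e^{-kp/8}$.

**Lemma A.1.** *Let $m>0$, and suppose $W=\{i\in\Gamma_s:u_s(i)>m\}$ is nonempty. Then $|\Gamma_s|>m$ and $W$ is $(|\Gamma_s|/m)$-sparse. Also, $W$ lies in a set $U$ that is $((1+\ln K)|U|/m)$-sparse.*

*Proof.* The set $W$ is the uncovered set just before the step at which the total weight first exceeds $m$. Let $p\le1$ be the price of that step. Prices never decrease, so $m<p|\Gamma_s|$. The greedy choice gives $|N_j\cap W|\le a_j/p$, which proves the first two claims.

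If every step through this one had price at most $m/((1+\ln K)|U|)$, where $U$ is its uncovered set, the harmonic sum would bound their total weight by $m$. So some step has a higher price, and its uncovered set has the required sparsity. ∎

**Lemma A.2.** *Suppose $Z\subseteq\Gamma_s$ satisfies*
$$\sum_{v\in Z\cap N_j}\Delta_v\le\kappa\Delta_j\quad\text{for all }j.\tag{1}$$
*Then $c^*\ge(|Z|-1)/(\kappa\theta_s)$. Every $\kappa$-shielded set satisfies (1).*

*Proof.* For feasible $x$,
$$\kappa\langle x,\Delta\rangle\ge\sum_{v\in Z}\Delta_vx(N_v)\ge\sum_{v\in Z\setminus\{i^*\}}1/\Delta_v.$$
For a shielded set, (1) follows from the definition if $j\notin Z$, and from independence if $j\in Z$. ∎

**Lemma A.3.** *Let $s\le L$, and condition on the ranks of all vertices outside a set $S\subseteq\Gamma_s$. Let $W\subseteq S$ be a fixed nonempty $(4|W|/m)$-sparse set with $|W|\ge\lambda|S|$. Put $k=\lfloor m/(100\beta)\rfloor$. If $k\ge1$, let $g$ be the gap of the $k$-th best arm in $S$, and assume that at most $k$ arms outside $S$ have gap below $g/4$. Then for $\kappa\ge6$, except with probability $3K2^{-\kappa}$,*
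$$\lambda m/\theta_s\le C\beta^2\kappa\,(c^*+1/\Delta_{\min}).$$

*Proof.* The case $k=0$ follows from $\theta_s\ge\Delta_{\min}$. Otherwise let $z_0=\lambda k/(4\beta)$. Since $m<200\beta k$, it suffices to show $z_0\le16\kappa\theta_s(c^*+1/\Delta_{\min})$. This is immediate if $z_0<4\kappa$, so assume $z_0\ge4\kappa$.

Self-loops and sparsity give $|W|\ge m/4\ge25\beta k$. Let $Y$ be the positions of the $k$ best ranks in $S$. Revealed one at a time, each lands in $W$ with probability at least $(|W|-k)/(\beta|S|)\ge\lambda/(2\beta)$. So $z=|Y\cap W|$ is at least $z_0$, except with probability $e^{-\kappa}$.

Condition on which of these ranks land in $W$, and on the positions of the others. Reveal the $z$ remaining positions from best rank to worst. Call a position *clean* if it has no neighbor among the earlier positions, the set $Y\setminus W$, or the arms outside $S$ with gap below $g/4$.

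These are at most $2k$ arms, each of weight $1$. So each position is unclean with conditional probability at most
$$\beta\,\frac{8k|W|/m}{|W|-k}<0.1.$$
By Hoeffding's inequality, the set $Z$ of clean positions has size at least $z/2$, except with probability $e^{-\kappa}$. Likewise, each position lies in $N_j$ with conditional probability at most $a_j/k$. Hence $|N_j\cap Z|\le\kappa a_j$ for all $j$, except with probability $K2^{-\kappa}$.

Every neighbor $j$ of a clean $v$ has $\Delta_j\ge\Delta_v/4$. Therefore
$$\sum_{v\in Z\cap N_j}\Delta_v\le\kappa a_j\min\{\theta_s,4\Delta_j\}\le4\kappa\Delta_j.$$
Lemma A.2 gives $c^*\ge(z_0/2-1)/(4\kappa\theta_s)\ge z_0/(16\kappa\theta_s)$. ∎

## Appendix B. Regret upper bound proofs

### B.1 Proof of Lemma 5.1

For $l<s$, accuracy and calibration give $|\rho_{l+1}-\mu^*|\le\theta_l/16$. So survivors of phase $l$ have gap at most $3\theta_l/8<\theta_{l+1}$, and eliminated arms have gap above $\theta_l/8\ge\theta_s/4$. This proves part 1. It also gives $a_j/2\le\hat a_j\le2a_j$ for every observed $j$.

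In step 2(b), each heavy neighborhood contains at least a $1/m$ fraction of $W$. Some vertex of $W$ therefore meets at least a $1/m$ fraction of the heavy neighborhoods not yet met. Thus $|P|\le1+m\ln K$. The graph is undirected, so querying $P$ observes every heavy arm.

Each query in step 2(c) removes at least $\hat a_jw/m$ vertices from $W$. These queries thus have $\sum a_j\le2m$. The outer loop runs at most $1+\log_2K$ times, and a query of $j$ costs at most $n_s\theta_sa_j$. For $s\le L$, the total is $O(\Lambda^3m/\theta_s)$, and $m/\theta_s\le b+1/\Delta_{\min}$. For $s>L$, we have $S_s=\{i^*\}$, and only step 1 makes a query. This proves part 2.

If $W_s\ne\emptyset$, then $w<2|W_s|$ in the last iteration. Every $j$, heavy or not, then has $|N_j\cap W_s|\le2a_jw/m$, which gives the sparsity. If $x$ is feasible for $D_s$, then
$$|W_s|\le\sum_jx_j|N_j\cap W_s|\le(4|W_s|/m)\langle x,a\rangle.$$
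Hence $D_s\ge m/(4\theta_s)\ge b/4$. ∎

### B.2 Proof of Lemma 5.2

We use induction on $l$. The permuted vertices lie in $S_l$, so their estimated weights are $1$. The other estimated weights are unchanged. So the queries of phase $l$ and the set $W_l$ are unchanged.

If $l<s$, the permuted vertices all lie in $S_l\setminus W_l$. The maximum $\rho_{l+1}$ is therefore unchanged, and each permuted rank still passes the threshold. So $S_{l+1}$ is unchanged.

Given $\mathcal F_s$, the possible labelings are thus exactly the rearrangements within $S_s$, and smoothness applies. ∎

### B.3 Proof of Theorem 5.3

We define every run as if it were started and never abandoned. The algorithm executes prefixes of these runs.

For a run with budget $b$, let $\mathcal H_s\in\mathcal F_s$ be the event that it is accurate and $i^*\in S_s$. Let $\mathcal D$ be the event that it is accurate and sets $i^*$ aside. By Lemma 5.1, $\mathcal D$ is the disjoint union of the events $\mathcal H_s\cap\{i^*\in W_s\}$ for $s\le L$.

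On $\mathcal H_s$ we have $S_s\subseteq\Gamma_s$, so $\mathcal F_s$ determines the greedy cover at scale $s$. The condition $q_s\le R$ says that $i^*$ is covered by the longest prefix of weight at most $R\theta_s$. By sparsity, this prefix covers at most a $4R/b$ fraction of $W_s$. Applying Lemma 5.2 and summing over $s$ gives
$$\mathbb P(\mathcal D,\ q^*\le R)\le\frac{4\beta R}b\,\mathbb P(\mathcal D).\tag{2}$$
Taking $R=b/(8\beta)$ yields
$$\mathbb P(\mathcal D)\le2\,\mathbb P\big(q^*>b/(8\beta)\big).\tag{3}$$

**Part (a).** An accurate run never eliminates $i^*$. Outside $\mathcal D$, all its phases are therefore calibrated, and its regret is $\lesssim b+1/\Delta_{\min}$. Apply (2) with $R=b/x$, and use $1/\Delta_{\min}\le2q^*$.

**Parts (b) and (d).** With probability at least $1-\delta$, all runs are accurate. Under the known-value or the strict rule, every executed phase is then calibrated. A run with $2^r>4d^*$ sets nothing aside and is not abandoned. So the last run has index at most $\bar r=\lfloor\log_2(8K/\Delta_{\min})\rfloor$. The total regret is $\lesssim b+1/\Delta_{\min}$, where $b$ is the last budget. This proves (d).

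The known-value rule abandons an accurate run only on $\mathcal D$. Apply (2) with $R=2^r/x$ to each $r\le\bar r$. Except with further probability $4\beta\bar r/x$, no run with $2^r\ge xq^*$ is abandoned. This proves (b).

**Part (c).** Call a rank *lost* in run $r$ if it lies in some $W_s$ with $|W_s|\le\lambda_{r,s}|S_s|$. By Lemma 5.2, each rank is lost with probability at most $p=\beta\delta_r/(8\log_22K)$. Consider the property
$$\text{for every }j,\text{ at most }j/2\text{ of the ranks }1,\dots,j\text{ are lost.}\tag{4}$$
If (4) fails, then more than a quarter of the first $j'$ ranks are lost, for some $j'$ that is a power of two or equals $K$. By Markov's inequality, this has probability at most $4p\cdot2\log_22K=\beta\delta_r$.

Suppose all runs are accurate and satisfy (4). Then rank $1$ is never lost, so every executed phase is calibrated. As before, the last run has index at most $\bar r$, and it remains to bound its budget.

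Suppose run $r$ is abandoned after phase $s$, so that $s\le L$. Condition on $\mathcal F_s$, assuming only $\mathcal H_s$, abandonment at this phase, and (4) for the ranks lost before phase $s$. These conditions are $\mathcal F_s$-measurable.

We check the hypothesis of Lemma A.3 for $S=S_s$ and $W=W_s$. No arm with gap below $g/4\le\theta_s/4$ has been eliminated, so each such arm is active or lost. At most $k$ of them are active, and so by (4) at most $k$ are lost.

Apply the lemma with $\lambda=\lambda_{r,s}$ and $\kappa=6+\log_2(K(s+1)^2/\delta_r)$, and sum over $s$. Except with probability $\delta_r$, abandonment implies $2^r\lesssim(c^*+1/\Delta_{\min})/\delta$. The failure probabilities so far total at most $\sum_r(2+\beta)\delta_r<3\beta\delta/4$.

For the bound by $Q$, consider the first $r$ with $2^r\ge8\beta Q$. We may assume $r\le\bar r$. Lemma 5.2 and (3) give
$$\sum_{s\le L}\mathbb P\big(\mathcal H_s,\ |W_s|>\lambda_{r,s}|S_s|\big)\le\frac{\beta\,\mathbb P(\mathcal D)}{\lambda_{\bar r,L}}\le\frac{2\beta\delta'}{\lambda_{\bar r,L}}\le\frac{\beta\delta}4,$$
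because $\lambda_{\bar r,L}\ge c\delta/\Lambda^5$. Outside these events the run is not abandoned. Since $Q\ge1/(2\Delta_{\min})$, the regret is $\lesssim Q$. ∎

### B.4 Proof of Theorem 4.2

Since $T\Delta_{\min}\ge q^*$, the minimum in Theorem 6.1 equals $q^*$.

For (a), use Theorem 5.3(b) with $x=C\beta\Lambda/\delta$, and Theorem 6.1 with $x=(C\beta^2\Lambda^4/\delta)^2$.

The first claim of (b) is Theorem 5.3(c). For the second, suppose $\mathbb P(\mathrm{Reg}_B(T)>R)\le\delta'/2$. Theorem 6.1 with $x=(2C\beta^2\Lambda^4/\delta')^2$ shows that $Q=x(R+1/\Delta_{\min})$ satisfies $\mathbb P(q^*>Q)\le\delta'$. Apply Theorem 5.3(c) again. ∎

## Appendix C. Regret lower bound proofs

### C.1 Proof of Lemma 6.2

The proof exchanges the optimal arm with another arm and truncates their samples, in the manner of Simchowitz et al. (2017).

Index the means on $Z$ by $1,\dots,z$, with index $1$ optimal. Let $v_r$ be the position of index $r$ and $g_r$ its gap. Let $n_v(t)$ count the observations of $v$ through round $t$. Set $\ell=16\ln K$ and $h_r=1/(\ell g_r^2)$ for $r\ge2$.

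Call $r\ge2$ *examined* at time $t$ if $n_{v_r}(t)>h_r$. Summing (1) over the rounds gives
$$\sum_rg_rn_{v_r}(t)\le\kappa\,\mathrm{Reg}(t).$$
Each examined index contributes more than $1/(\ell\theta_s)$. So while the regret is at most $3R$, at most $M=3\kappa\ell\theta_sR$ indices are examined. Note that $M\ge1$.

Let $\tau_r$ be the first round in which $n_{v_1}$ or $n_{v_r}$ exceeds $h_r$. Define
$$E_r=\{\tau_r\le T,\ n_{v_1}(\tau_r)>h_r,\ \mathrm{Reg}(\tau_r)\le R\},$$
$$E'_r=\{\tau_r\le T,\ n_{v_r}(\tau_r)>h_r,\ \mathrm{Reg}(\tau_r)\le3R\}.$$
At most $M$ of the events $E'_r$ occur, as one sees at the latest of their times $\tau_r$.

Fix an arrangement, and compare it with the one in which indices $1$ and $r$ are exchanged. Stop the history after the action of round $\min\{\tau_r,T\}$, before its rewards are seen. A history in $E_r$ for the first arrangement lies in $E_r'$ for the second, because its regret grows by at most $(h_r+1)g_r\le2R$.

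The stopped history contains at most $h_r$ rewards of each exchanged arm. Under the first arrangement, its log-likelihood ratio is a sum of at most $2h_r$ terms $\pm g_r\xi+g_r^2/2$, where the $\xi$ are standard Gaussian martingale differences. The drift is at most $1/\ell\le1/2$. The martingale part has total conditional variance at most $2/\ell$, so it exceeds $1/2$ with probability at most $e^{-\ell/16}=1/K$. Averaging over arrangements and using smoothness,
$$\mathbb P(E_r)\le e\beta\,\mathbb P(E'_r)+1/K.$$

If $\mathrm{Reg}(T)\le R$, the optimal arm is played at least $T-R/\Delta_{\min}\ge\Delta_{\min}^{-2}>h_r$ times. Then $E_r$ occurs for every $r\ge2$ not examined at time $T$. Summing over $r$,
$$(z-1-M)\,\mathbb P(\mathrm{Reg}(T)\le R)\le e\beta M+1.$$
If $z\ge2(M+1)$, the probability is at most $8\beta M/z$. Otherwise that bound exceeds $1$. ∎

### C.2 Proof of Theorem 6.1

We may assume $x\ge64\beta^2$. On the event in the theorem, let $R$ be the smallest number $2^t/\Delta_{\min}$, with integer $t\ge0$, that is at least $\mathrm{Reg}(T)$. Then $q^*>xR/2$, $T\ge2R/\Delta_{\min}$, and $t\le\log_2K$. By a union bound over $t$ and $s$, it suffices to prove for fixed such $R$ and $s\le L$ that
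$$\mathbb P(q_s>xR/2,\ \mathrm{Reg}(T)\le R)\le C\beta^2\ln^2K/\sqrt x.\tag{5}$$

Condition on the ranks outside $\Gamma_s$, which determines the greedy cover. Put
$$n=|\Gamma_s|,\qquad m=x\theta_sR/2,\qquad W=\{i:u_s(i)>m\}.$$
Then $q_s>xR/2$ means $i^*\in W$. We may assume $W\ne\emptyset$. By Lemma A.1, $W$ is $(n/m)$-sparse and $m<n$.

Let $k=\lceil\theta_sR\sqrt x\rceil$. Since $\theta_sR\ge1$, we have $k/m\le4/\sqrt x\le1/(2\beta)$. Let $Y\subseteq\Gamma_s$ be the positions of the ranks $1,\dots,k$. Let $Z$ consist of the vertices of $Y\cap W$ with no other neighbor in $Y$.

First, condition on $\sigma(r)$ for each $r=2,\dots,k$ separately and use sparsity. This gives
$$\mathbb P(i^*\in W\setminus Z)\le(k-1)\beta\,\frac{n/m}{n-1}\le\frac{\beta k}m.$$

Second, revealed one at a time, each of the $k$ ranks lands in $N_j\cap W$ with probability at most $2\beta a_j/m\le a_j/k$. Let $\kappa=6\log_2K$. Except with probability $K^{-5}$, we have $|N_j\cap W\cap Y|\le\kappa a_j$ for all $j$.

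Third, fix a set $Y$ with this property. It determines $Z$, and $\mathbb P(i^*\in Z\mid Y)\le\beta|Z|/k$. Condition further on all ranks outside $Z$, and suppose $i^*\in Z$. Let $g\le\theta_s$ be the largest gap in $Z$. Any $j\notin Z$ with a neighbor in $Z$ lies outside $Y$, so $\Delta_j\ge g$. Therefore
$$g|N_j\cap Z|\le\kappa ga_j\le\kappa\Delta_j.$$
Thus $Z$ is $\kappa$-shielded, and Lemma 6.2 applies. The factor $|Z|$ cancels.

The probability in (5) is therefore at most
$$\frac{\beta k}m+K^{-5}+\frac{384\,\beta^2\kappa\theta_sR\ln K}k.$$
Since $x/2\le m<K$, each term is at most $C\beta^2\ln^2K/\sqrt x$. ∎

### C.3 Proof of Theorem 6.3

Let $\ell=\lceil\ln n\rceil$, $M=n^4$, $h=\ell n^3$ and $D=\ell^2n^7$. Take $M$ disjoint cliques of size $h$, called *cells*. Give each cell vertex $D$ private neighbors, and join all private neighbors into one clique. Then $K=Mh(D+1)$.

Define a prior $\mathbb P_0$ as follows. Independently, each vertex has mean $\frac12-n^{-3}$ with probability $2\ell/D$, mean $\frac12-n^{-1}$ with probability $n^{-3}$, and mean $0$ otherwise. A uniform vertex $u$ is then reset to $\frac12$. Under $\mathbb P_1$, an independent uniform vertex $v$ is further reset to $1$. Both priors are mixtures of uniformly labeled lists.

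**The asymptotic constant.** Under $\mathbb P_0$, we build an allocation for the gaps to $\frac12$ before $u$ is reset. The reset preserves feasibility and can only lower the cost. The large clique is handled by its best vertex, at cost at most $n^3$. In each cell:

- Vertices of mean $0$ need four observations. Use a member of gap $1/n$ if one exists, which fails with probability at most $1/n$. Otherwise use any member. The expected cost is at most $6/n$.
- There are $\ell$ members of gap $1/n$ on average. Except with probability $n^{-2}$, such a member has a private neighbor of gap $n^{-3}$, which handles it at cost $1/n$. Otherwise it handles itself at cost $n$. The expected cost is at most $2\ell/n$.
- There are $2n^{-4}$ members of gap $n^{-3}$ on average. Each handles itself at cost $n^3$.

Hence $\mathbb E_0[c^*+1/\Delta_{\min}]\le12\ell n^3$.

**The cost of observing the cells.** Let $O$ be the event that more than half of the cell vertices are observed by time $T$. On $O$, at least $M/3$ cells have at least $h/4$ observed members.

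With probability $1-o(1)$, the vertex $u$ lies outside the cells. Condition on this. For each cell, draw an i.i.d. list of means and assign its entries to the members in the order in which they are first observed. A played member comes first among those it newly reveals. This does not change the law of the interaction.

Call a cell *unlucky* if its first $t=\lfloor n^3/20\rfloor$ entries are $0$. Cells are unlucky independently, each with probability at least $0.9$. So with probability $1-o(1)$, at least $4M/5$ are unlucky.

Consider an unlucky cell with at least $h/4\ge t$ observed members. If a member was played before $t$ members had been observed, the first such play cost $1/2$. Otherwise $t$ distinct private neighbors were played, at cost at least $(t-1)n^{-3}\ge1/30$. Different cells are charged for different plays. So on $O$, except with probability $o(1)$, the regret is at least $(2M/15)/30=n^4/225$.

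**The two cases.** Suppose $\mathbb P_0(O)>1/2$. By Markov's inequality, with probability at least $1/4$ we have both $\mathrm{Reg}(T)\ge n^4/225$ and $c^*+1/\Delta_{\min}\le120\ell n^3$. Conditioning on the list gives alternative 2. Comparing $\mathbb E_0\mathrm{Reg}(T)\ge n^4/900$ with $12\ell n^3$ gives the claim in expectation.

Suppose instead that $\mathbb P_0(O)\le1/2$. The interactions under the two priors can be coupled to agree until $v$ is observed. So under $\mathbb P_1$, the vertex $v$ is never observed with probability at least $1/(4(D+1))$. In that case the regret is at least $T/2$, which gives alternative 1. Under $\mathbb P_1$ we always have $c^*+1/\Delta_{\min}\le2K$. For $T\ge K^2$, the ratio of the expectations is therefore at least $K/(16(D+1))\ge n$. ∎

## Appendix D. Proofs for the average and the worst labeling

### D.1 Proof of Proposition 7.1

Inaccurate runs contribute at most $\delta T=1$ to the expected regret. Let $\mathcal D_r$ be the event $\mathcal D$ for run $r$. When all runs are accurate, the last budget is at most $2+2\sum_{r\le\bar r}2^r\mathbf 1_{\mathcal D_r}$. By (3) and Markov's inequality, $2^r\mathbb P(\mathcal D_r)\le16\beta\,\mathbb Eq^*$. This proves the first bound.

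For the second, fix $s\le L$ and $t>0$, and condition on the ranks outside $\Gamma_s$. Let $f$ be the fraction of $\Gamma_s$ with $u_s>t\theta_s$. The conditional probability of $q_s>t$ is at most $\beta f$.

If $f>0$, apply Lemma A.3 to the set $U$ of Lemma A.1, with
$$S=\Gamma_s,\qquad\lambda=f,\qquad m=4t\theta_s/(1+\ln K),\qquad\kappa=6+\log_2K.$$
Its hypothesis holds because all arms outside $\Gamma_s$ have gap above $\theta_s$. So $ft\lesssim c^*+1/\Delta_{\min}$ with conditional probability at least $1/2$. Hence
$$t\,\mathbb P(q_s>t)\lesssim\mathbb Ec^*+1/\Delta_{\min}.$$
Summing over $s\le L$ and over dyadic $t\in[1,K/\Delta_{\min}]$ proves the second bound. ∎

### D.2 Proof of Theorem 7.2

Multiply an optimizer of each $D_s$ by $4/\theta_s^2$, and add the results over $s\le L$. The sum is feasible for $c^*$, so $c^*\le4(L+1)d^*$. Together with $1/\Delta_{\min}\le2d^*$, this gives the first inequality.

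Next fix a labeling and a scale with $D_s=\bar d$. By duality, there is $y\ge0$ supported on $\Gamma_s$, with $y(N_j)\le a_j$ for all $j$ and total mass $m=\theta_sD_s\ge1$.

Sample each vertex $i$ independently with probability $y_i/4$. Delete every sampled vertex that has another sampled neighbor. Vertex $i$ remains with probability at least $3y_i/16$. With $\kappa=6\log_2K$, the sample meets every $N_j$ in at most $\kappa a_j$ vertices, except with probability $K^{-5}$. So there is an independent set $Z\subseteq\Gamma_s$ with
$$|Z|\ge3m/16-K^{-4}\ge m/8,\qquad|N_j\cap Z|\le\kappa a_j\ \text{ for all }j.$$

Move the $|Z|$ best ranks onto $Z$ by exchanging them with the worse ranks there. No gap outside $Z$ decreases. Every gap outside $Z$ is now at least every gap inside. So $Z$ is $\kappa$-shielded for the new labeling, and Lemma A.2 gives
$$\bar d\le8|Z|/\theta_s\le8(\kappa c^*+1/\theta_s)\le8\kappa\bar c.$$

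For the lower bound, permute the means on $Z$ uniformly, and put $R=|Z|/(768\kappa\theta_s\ln K)\ge c\bar d/\ln^2K$. If $R\ge1/\Delta_{\min}$, Lemma 6.2 shows that the expected regret is at least $R/2$.

Otherwise, compare two labelings that differ by exchanging the two best means. Each round contributes at most $\Delta_{\min}^2$ to their Kullback–Leibler divergence. By Pinsker's inequality, the laws of the action are within total variation $1/2$ in each of the first $\lfloor1/(2\Delta_{\min}^2)\rfloor+1$ rounds. So one of the two labelings has expected regret at least $1/(8\Delta_{\min})>R/8$.

Finally, by Theorem 5.3(d), the strict rule with $\delta=1/T$ has expected regret $\lesssim d^*+1\lesssim\bar c$ on every labeling. ∎
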